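# A SQUARE ROOT LAW FOR A CLASS OF ACTIVE RECTANGLE METHODS ON A SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas extended his projected Newton method to the simplex in $R^n$ by eliminating one variable and bending the step along the bounds on the others. We ask how many iterations this saves. For the squared Euclidean distance to a point, his iteration can need order $\sqrt n$ steps to reduce the error by ten percent, whichever variables are eliminated, and order $n$ steps if its tolerance is at least $3/n$. We then allow arbitrary active set strategies. We require that the variables treated as active be at most $n^{-2}$, and that the step be a damped Newton step when the Hessian is the identity. Order $\sqrt n$ iterations remain necessary, now for typical data and from the barycenter. Conversely, a method in this class, with steepest descent scaling in its global phase, reduces the projected gradient by any fixed factor in $O(\sqrt n)$ iterations on every smooth strongly convex problem of fixed condition number.

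## 1. Introduction.

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=\Big\{x\in R^n \,\Big|\, x\ge 0,\ \sum_i x^i=1\Big\},\tag{1}$$

where $f$ is smooth and $n$ is large.

Manifold suboptimization methods, which descend from Rosen [12], stop each step at the first new constraint. They typically need order $n$ iterations to pass from an interior point to a solution at which a fixed fraction of the constraints bind. Bending the step along the boundary (McCormick [9]) removes this obstacle, and Bertsekas [1] showed how to combine bending with Newton's method on an orthant.

For general linear constraints, [1, § 3] selects an *active generalized rectangle* and bends in its coordinates. The worked example there is (1). One variable, which we call the *pivot*, is eliminated through the equality constraint, and the others are truncated at zero. Any number of them can then reach zero in one iteration. The rate of convergence and the choice of rectangle are left in [1] for later study.

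Our question is *how much of the factor $n$ is actually removed*. A natural test is

$$f(x)=\tfrac12|x-z|^2,\tag{2}$$

which on an orthant is minimized by one unit step. Problem (1), (2) is easy to solve directly [4], [10]. We use it because no slow convergence on it can be blamed on the objective. The answer has three parts.

(i) In § 2 we show that the iteration of [1] can need order $n$ steps on (2). This holds for every pivot rule if the tolerance $\varepsilon$ of [1] is at least $3/n$, and for every $\varepsilon>0$ under the pivot rule of [1]. Order $\sqrt n$ steps can be needed for every $\varepsilon>0$ and every pivot rule.

(ii) In § 3 we allow arbitrary active set strategies, subject to Assumption (A) on the active variables and the scaling. Order $\sqrt n$ iterations are still needed, for typical bounded data.

(iii) In § 4 we give a method satisfying (A) that needs $O(\sqrt n)$ iterations on every strongly convex problem, for fixed condition number and relative accuracy.

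Thus *under (A) the optimal dependence on the dimension is exactly $\sqrt n$*. The reason is that truncation always creates mass, and the pivot must pay for all of it. Passing $q$ evenly spaced breakpoints costs about $q^2/n^2$, while a pivot holds about $1/n$.

The closest earlier work, apart from [1], is that of Bertsekas and Gafni [2], who apply the elimination to multicommodity flows. Gafni and Bertsekas [6] later used a Euclidean projection on the feasible set instead, and our lower bounds do not apply to that method. Recent complexity analyses of two-metric methods [13], [14], [15] and the projected searches of [5] do not treat a coupling equality constraint. Michelot's projection algorithm [10] can take order $n$ passes, but on specially constructed data (see [4]). Lower bounds for conditional gradient methods on $X$ [8] rest on changing the support by one index at a time, a restriction absent here. We know of no earlier bounds in terms of $n$ for the iteration of [1, § 3].

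Superscripts denote coordinates and subscripts denote iterations. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $E$ is the identity matrix, and $[u]^+=\max\{0,u\}$. We write $g=\nabla f(x)$, and $x^*$ denotes a solution of (1). Stationarity is measured by the norm of the projected gradient [3],

$$G(x)=\min_{\lambda\in R}\Big\{\sum_{x^i>0}(g^i-\lambda)^2+\sum_{x^i=0}([\lambda-g^i]^+)^2\Big\}^{1/2}.\tag{3}$$

For $y\in X$ we have $g'(x-y)=\sum_i(g^i-\lambda)(x^i-y^i)\le G(x)|x-y|$. Hence, if $f$ is strongly convex with modulus $\mu$,

$$\mu|x-x^*|\le G(x),\qquad f(x)-f(x^*)\le G(x)^2/(2\mu).\tag{4}$$

## 2. The active rectangle iteration.

Given $x\in X$, choose a pivot $j$ with $x^j>0$, an index set $I$ not containing $j$, numbers $p^i\ge0$ for $i\in I$, and a positive definite symmetric matrix $H$. Let $S$ be the complement of $I$. Let $d$ minimize $g'd+\frac12d'Hd$ subject to $\sum_i d^i=0$ and $d^i=0$ for $i\in I$. The next iterate is $x(\alpha)$, where

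$$x^i(\alpha)=\begin{cases}[x^i+\alpha d^i]^+&\text{if } i\in S,\ i\ne j,\\ [x^i-\alpha p^i]^+&\text{if } i\in I,\end{cases}\qquad x^j(\alpha)=1-\sum_{i\neq j}x^i(\alpha).\tag{5}$$

The stepsize is always required to satisfy $0\le\alpha\le1$ and $x^j(\alpha)\ge0$.

The method of [1, § 3], written in the original variables, takes

$$H=\nabla^2f(x),\qquad I=\{i\ne j\mid x^i\le\min\{\varepsilon,w\},\ g^i>g^j\},\qquad p^i=\frac{g^i-g^j}{h^i}.\tag{6}$$

Here $\varepsilon>0$ is a tolerance, $h^i=H^{ii}-2H^{ij}+H^{jj}$, and

$$w^2=\sum_{i\ne j}\big(\min\{x^i,(g^i-g^j)/h^i\}\big)^2 .$$

(We omit from the Newton system [1, (98)] the transformed variable that is fixed at 1, as is necessary to obtain the Newton direction of the constrained problem.) In [1] the pivot is a largest coordinate, and an Armijo-like rule ensures that $f$ does not increase.

For the objective (2) and $H=E$, we have $h^i=2$ and $d^i=\lambda-g^i$ on $S$, where $\lambda$ is the average of $g^i$ over $S$. Put

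$$y^i=(1-\alpha)x^i+\alpha(z^i+\lambda),\qquad i\in S.\tag{7}$$

Then $x^i(\alpha)=[y^i]^+$ for $i\in S$, $i\neq j$, and

$$x^j(\alpha)=y^j-c+e,\qquad c=\sum_{i\in S,\,i\ne j}[-y^i]^+,\qquad e=\sum_{i\in I}[x^i-x^i(\alpha)].\tag{8}$$

These formulas are unchanged if $x$, $z$, $\varepsilon$ and the total mass of the simplex are multiplied by a common factor. We use this freedom below.

**PROPOSITION 1.** *There is an absolute constant $\delta>0$ with the following property for every sufficiently large $n$ divisible by 3 and every $\varepsilon>0$. In each case below there are an objective* (2) *and a point $x_0$, with the same binding constraints as $x^*$, such that every sequence generated by* (5), (6) *with $f(x_k)$ nonincreasing satisfies*

$$|x_k-x^*|\ge0.9\,|x_0-x^*|.\tag{9}$$

(a) *For $k\le\delta n$, if $\varepsilon\ge3/n$ and the pivots are arbitrary.*

(b) *For $k\le\delta n$, if each pivot is a largest coordinate.*

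(c) *For $k\le\delta\sqrt n$, if the pivots are arbitrary.*

*Proof.* Divide the indices into groups $J_1,J_2,J_3$ of size $m=n/3$. For a parameter $W\ge1$, rescale the simplex to total mass $(3+W)m$ and use the following data.

| | $J_1$ | $J_2$ | $J_3$ |
|---|---|---|---|
| $x_0^i$ | $3$ | $0$ | $W$ |
| $z^i$ | $1$ | $-1$ | $W+3$ |
| $g_0^i$ | $2$ | $1$ | $-3$ |
| $x^{*i}$ | $1/2$ | $0$ | $W+5/2$ |

In (a) and (b) take $W=1$. In (c) take $W$ so large that the rescaled tolerance is at least 4. It is also at least 4 in (a).

At iteration $k$, call an index of $J_1\cup J_3$ *ordinary* if it is not among the pivots $j_0,\dots,j_k$. By symmetry, the ordinary indices of $J_1$ have a common partial derivative $a$ and receive a common increment $\Delta_1$. Define $b$ and $\Delta_3$ likewise for $J_3$. Let $\gamma$ and $D$ be the partial derivative and the increment of the pivot, and let $\Gamma=\max_i|g_k^i|$. Suppose that

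$$x_k^i=0\ \ \forall i\in J_2,\qquad |a-2|\le0.1,\qquad|b+3|\le0.1,\qquad(k+1)\Gamma\le\delta_0m,\tag{10}$$

where $\delta_0$ is a small absolute constant. We claim that in cases (a) and (c) the coordinates in $J_2$ remain zero and

$$|D|\ge\frac m8\,(\alpha+|\Delta_1|+|\Delta_3|).\tag{11}$$

One of $|a-\gamma|$ and $|b-\gamma|$ is at least 2.4, and the ordinary coordinates are at least 0.9. Thus $w\ge0.9\sqrt{m/2}\ge4$. It follows that the ordinary indices of $J_1$ lie in $I$ exactly when $\gamma<a$.

Write $o$ for any quantity bounded in absolute value by an absolute constant times $\delta_0$. Former pivots other than $j_k$ move by at most $2\Gamma\alpha$ each, so they contribute $o\alpha m$ to $D$. There are three possibilities.

*Suppose $\gamma<1$.* Then $J_2\subset I$ and $\Delta_1\le-0.45\alpha$. If the ordinary indices of $J_3$ lie in $I$, then $\Delta_3\le0$. Otherwise $S$ consists of these indices and at most $k+1$ others, so $\lambda=b+o$ and $\Delta_3=o\alpha$. In either event
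$$D\ge(1-o)m(|\Delta_1|+|\Delta_3|)-o\alpha m,$$
which gives (11).

*Suppose $1\le\gamma<a$.* Then $S$ contains $J_2$ and the ordinary indices of $J_3$, and $\lambda=(1+b)/2+o<1$. The coordinates in $J_2$ are therefore truncated to zero. Also $-0.55\alpha\le\Delta_1\le0$ and $\Delta_3=\alpha[(1-b)/2+o]$. Hence $D\le-(1.4-o)\alpha m$, while $\alpha+|\Delta_1|+|\Delta_3|\le3.7\alpha$.

*Suppose $\gamma\ge a$.* Then $S$ contains $J_2$ and all ordinary indices, and $\lambda=(a+1+b)/3+o$, so $|\lambda|\le0.07$. Again $J_2$ remains at zero. Now $\Delta_1=\alpha(\lambda-a)$ and $\Delta_3=\alpha(\lambda-b)$, whose sum is $\alpha(1-\lambda+o)$. Hence $D\le-(0.93-o)\alpha m$, while $\alpha+|\Delta_1|+|\Delta_3|\le6.2\alpha$.

This proves the claim. While (10) holds, at least $2m-k-1$ coordinates differ from their optimal values by at least 2.4. Since $|x_0-x^*|=2.5\sqrt{2m}$, this gives (9). It remains to establish (10) by induction over the stated ranges of $k$.

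(a) Feasibility gives $g^i\ge-4$ for all $i$. We add to the induction the bound $g^i\le54$. By (5) and (7), it is preserved for every index other than the pivot, and also for the pivot if $D\le0$.

Let $D>0$. For $k\le\delta n$ with $\delta$ small, (11) gives
$$\sum_{i\ne j_k}|g_k^i|\,|x_{k+1}^i-x_k^i|\le3.1m(|\Delta_1|+|\Delta_3|)+2(k+1)54^2\alpha\le25D.$$
Since $f$ does not increase, $\gamma D+D^2/2\le25D$. The new derivative of the pivot is therefore $\gamma+D\le50-\gamma\le54$.

Consequently $|D|\le58$ at each iteration. By (11), $a$ and $b$ change by at most $464/m$ per iteration. Thus (10) persists for $k\le\delta n$.

(b) Add to the induction in (a) that all previous pivots lie in $J_1$, and that no coordinate in $J_1$ exceeds the ordinary value. A largest coordinate then lies in $J_1$ and has $\gamma=a=\max_ig^i$. Hence $I$ is empty for every $\varepsilon$, and the third possibility above yields (11). The added hypotheses are preserved, because (7) is nondecreasing in $x^i$ and $e=0$ in (8). The rest of (a) applies unchanged.

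(c) Let $s_k=\sum_{l<k}|D_l|$ and $\sigma_k=s_k+k+1$. By (11), a coordinate that has not been a pivot has moved by at most $8s_k/m$. The inequality $|g_k|^2\le|g_0|^2$ therefore bounds the sum of $(g_k^i)^2$ over the former pivots by
$$9k+2m\cdot6\cdot8s_k/m\le100\sigma_k.$$
If (10) has held through iteration $k$, this bound is valid at both $k$ and $k+1$. Hence $\Gamma\le10\sqrt{\sigma_k}$ and
$$\sigma_{k+1}-\sigma_k=|D_k|+1\le11(\sqrt{\sigma_k}+\sqrt{\sigma_{k+1}}).$$
Thus $\sqrt{\sigma_{k+1}}\le\sqrt{\sigma_k}+11$, and $\sigma_{k+1}\le121(k+2)^2$. At the next iteration the total changes of $a$ and $b$ are $O((k+2)^2/m)$, and $\Gamma=O(k+2)$. So (10) persists for $k\le\delta\sqrt n$. Q.E.D.

## 3. A lower bound for arbitrary active set strategies.

Proposition 1 exploits the particular set $I$ in (6). Indeed, the choice $I=J_2$ solves its example in one step. We now leave the pivots, the sets $I_k$, the numbers $p_k^i$ and the stepsizes free, subject to the following assumption.

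**(A)** *The set $I_k$ contains only indices with $x_k^i\le n^{-2}$. When $\nabla^2f\equiv E$, we have $H_k=\rho_kE$ for some $\rho_k\ge1$.*

The first condition admits every rule for keeping or releasing binding constraints. The second admits Newton's method, its regularized and diagonal versions, and steepest descent with $H_k$ equal to a Lipschitz constant times $E$. The choices may be made with full knowledge of the solution.

Some restriction on $H_k$ is unavoidable. If $x+u\in X$ and $g'u<0$, there is a positive definite $H$ with $Hu=-g$. Iteration (5) with $I=\emptyset$ and $\alpha=1$ then produces $x+u$.

In this section we rescale the simplex to total mass $n$, so that the threshold in (A) becomes $1/n$. Fix $R\ge1$, $K\ge1$ and $\eta\in(0,1]$, and assume the following about the data.

**(B)** *We have $\sum_iz^i=n$ and $|z^i|\le R$ for all $i$. At least $\eta n$ indices satisfy $z^i\le-\eta$. No interval of length $n^{-1/2}$ contains $z^i$ for more than $K\sqrt n$ indices.*

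For example, (B) holds for equally spaced points in $[-2,4]$. More generally, sample the $z^i$ independently from a bounded density with bounded support, mean 1, and positive mass on the negative axis. Shift them by a common amount to have sum $n$, which does not alter the problem. The law of large numbers, and the Chernoff bound applied to $O(\sqrt n)$ intervals, show that (B) holds for suitable constants with probability tending to 1.

**PROPOSITION 2.** *There are $\delta,\theta>0$, depending only on $R,K,\eta$, such that the following holds for all sufficiently large $n$. Let $f$ be given by* (2), *let* (B) *hold, and let $x_0=(1,\dots,1)$. Every sequence generated by* (5) *under* (A) *satisfies*

$$G(x_k)\ge|x_k-x^*|\ge\theta\,G(x_0)\qquad\forall k\le\delta\sqrt n.\tag{12}$$

*Proof.* Absorbing $\rho_k$ into $\alpha_k$ and $p_k$, we may use (7), (8) with $\alpha_k\in[0,1]$. Call $i$ *fresh* at time $k$ if it is not among $j_0,\dots,j_{k-1}$ and $x_l^i>1/n$ for all $l\le k$. Let $\nu=\eta/[4(R+1)]$, and let $N$ be the first time at which more than $\nu n$ indices are not fresh, with $N=\infty$ if there is none.

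For $k<N$ the set $I_k$ has at most $\nu n$ elements, and $|g_k^i|\le R+1$ on it. Since $\sum_ig_k^i=0$, we obtain $|\lambda_k|\le2\nu(R+1)=\eta/2$. Define $t_0=b_0=0$ and
$$t_{k+1}=(1-\alpha_k)t_k+\alpha_k,\qquad b_{k+1}=(1-\alpha_k)b_k+\alpha_k\lambda_k,\qquad\phi_k(u)=1-t_k+t_ku+b_k.$$
Then $0\le t_k\le1$ and $|b_k|\le t_k\eta/2$ for $k\le N$. By (7), an index that is fresh at time $k$ satisfies
$$x_k^i=\phi_k(z^i),\qquad y_k^i=\phi_{k+1}(z^i).$$

We have $\phi_k(z^i)\ge1-(R+2)t_k$, so a value at most $\frac12$ can occur only if $t_k\ge1/[2(R+2)]$. Put $C=2(R+2)K$. It follows from (B) that, for $k\le N$ and any interval $J\subset(-\infty,\frac12]$ of length $\ell$,

$$\#\{i\mid\phi_k(z^i)\in J\}\le C(\ell n+\sqrt n).\tag{13}$$

We first show that the inequalities in (12) hold for $k<N$. The solution has the form $x^{*i}=[z^i+\lambda^*]^+$, where $\lambda^*\le0$ because $\sum_iz^i$ equals the total mass. At least $\eta n/2$ fresh indices have $z^i\le-\eta$, and hence $x^{*i}=0$. Apply (13) with $J=[0,\ell]$ and $\ell=\eta/(8C)$. For large $n$, at least $\eta n/4$ of these indices have $x_k^i>\ell$. Thus $|x_k-x^*|\ge\ell\sqrt{\eta n}/2$. Since $G(x_0)=|x_0-z|\le(R+1)\sqrt n$, the assertion follows using (4).

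It remains to bound $N$ from below when it is finite. Let $L\ge1$. An index that ceases to be fresh in iteration $k$ is the pivot, or has $y_k^i\in[-L/\sqrt n,1/n]$, or contributes more than $L/\sqrt n$ to $c_k$. Using (13) and summing over $k$, we obtain

$$\nu n<N(1+3CL\sqrt n)+\frac{\sqrt n}{L}\sum_{k<N}c_k.\tag{14}$$

Let $V_k=\sum_i[x_k^i-R-1]^+$, so that $V_0=0$. Since $z^i+\lambda_k\le R+1$, no term of $V_k$ can increase except that of the pivot $j$. For the pivot, (8) and $e_k\le1$ give
$$c_k+x_{k+1}^j=y_k^j+e_k\le R+2+[x_k^j-R-1]^+.$$
As $x_{k+1}^j\ge0$, it follows that

$$c_k+V_{k+1}\le V_k+R+2.\tag{15}$$

Therefore $\sum_{k<N}c_k\le(R+2)N$. Now (14) with $L=1$ gives $N>\delta\sqrt n$ for a suitable $\delta$. Q.E.D.

The proof used the nonnegativity of the pivot and did not use descent. One might hope to escape it when some coordinate is very large. In that case the requirement of descent produces the same bound.

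**PROPOSITION 3.** *Add to the problem of Proposition 2 a coordinate with index $0$ and $x_0^0=z^0=W>(R+1)\sqrt n$, so that the total mass is $n+W$. Suppose that $H_k$ is as in* (A), *that $I_k$ contains only zero coordinates, and that $f(x_k)\le f(x_0)$ for all $k$. Then* (12) *holds for all sufficiently large $n$, with constants depending only on $R,K,\eta$.*

*Proof.* We have $|x_k^0-W|\le|x_0-z|\le(R+1)\sqrt n$, so the new coordinate is always positive and lies in $S_k$. The preceding argument, with freshness and $V_k$ referring to the indices $1,\dots,n$, is valid through (14). Inequality (15) holds when $j_k\ne0$, and $V_{k+1}\le V_k$ when $j_k=0$.

Let $\bar c_k=c_k$ if $j_k=0$, and $\bar c_k=0$ otherwise. By (7) and (8), the numbers $v_k=W-x_k^0+b_k$ satisfy
$$v_0=0,\qquad v_{k+1}=(1-\alpha_k)v_k+\bar c_k .$$
Moreover $v_k\le(R+2)\sqrt n$ for $k\le N$. The recursion gives
$$v_N\ge\bar c_{N-1},\qquad v_{N-1}\ge(1-t_{N-1})\sum_{k<N-1}\bar c_k .$$
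At time $N-1$ some fresh index has $z^i\le-\eta$. Its positivity implies $1-t_{N-1}>t_{N-1}\eta/2$, and so $1-t_{N-1}\ge\eta/3$. Altogether,
$$\sum_{k<N}c_k\le(R+2)N+(1+3/\eta)(R+2)\sqrt n .$$
Substituting this in (14) with $L=2(1+3/\eta)(R+2)/\nu$ yields $N>\delta\sqrt n$. Q.E.D.

On returning to the unit simplex and letting $W$ grow, we see that the bound holds from starting points arbitrarily close to the solution.

## 4. An algorithm attaining the square root bound.

We now consider a general objective satisfying the following assumption.

**(C)** *A constant $\Lambda>0$ is given such that $|\nabla f(x)-\nabla f(y)|\le\Lambda|x-y|$ for all $x,y\in X$.*

The algorithm proceeds in stages. Constraints are released only at the start of a stage, and within a stage indices are discarded much as in Michelot [10]. Let $T=1/(40\Lambda)$. We number the iterations of each stage from zero.

*Start of a stage.* Given $x_0$, put $G=G(x_0)$ and stop if $G=0$. Otherwise find the minimizer $\lambda_0$ in (3), which can be done by sorting, and set
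$$S_0=\{i\mid x_0^i>0\text{ or }g_0^i<\lambda_0\},\qquad t_0=0.$$

*Iteration $k$ of the stage.* Let $\lambda_k$ be the average of $g_k^i$ over $S_k$. Put $d_k^i=\lambda_k-g_k^i$ on $S_k$ and $d_k^i=0$ elsewhere. End the stage at $x_k$ if $|d_k|\le G/2$ or $t_k=T$.

Otherwise let $j$ index a largest coordinate of $x_k$, and define
$$c(\tau)=\sum_{i\ne j}[-x_k^i-\tau d_k^i]^+ .$$
Let $\tau_k$ be the largest $\tau\in[0,T-t_k]$ for which

$$c(\tau)\le\tfrac14\tau|d_k|,\tag{16a}$$
$$c(\tau)\le x_k^j+\tau d_k^j.\tag{16b}$$

Set $x_{k+1}^i=[x_k^i+\tau_kd_k^i]^+$ for $i\ne j$, and determine $x_{k+1}^j$ from the equality constraint. Finally put
$$C_k=\{i\in S_k\mid x_{k+1}^i=0,\ d_k^i<0\},\qquad S_{k+1}=S_k\setminus C_k,\qquad t_{k+1}=t_k+\tau_k.$$

The optimality condition for (3) shows that the two definitions of $\lambda_0$ agree and that $|d_0|=G$. The function $c$ is convex and piecewise linear with $c(0)=0$. Each inequality in (16) therefore defines an interval containing 0, and $\tau_k$ is found by sorting breakpoints. Condition (16b) ensures feasibility. Iterations with $\tau_k=0$ are counted like any others.

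Each iteration has the form (5), with $H=\Lambda E$, $\alpha=\Lambda\tau_k$, and $I$ the complement of $S_k$. Since $x_k$ vanishes on $I$, Assumption (A) holds. We measure progress by
$$\Psi(x)=f(x)-f(x^*)+\frac{G(x)^2}{400\Lambda}.$$

**PROPOSITION 4.** *Let* (C) *hold.*

(a) *A stage consists of at most $43\sqrt n$ iterations, none of which increases $f$. A stage started at $x$ decreases $\Psi$ by at least $G(x)^2/(800\Lambda)$.*

(b) *Suppose also that $f$ is strongly convex with modulus $\mu$, and let $\kappa=\Lambda/\mu$. For any starting point and any $\theta\in(0,1)$, the value of $G$ is reduced to at most $\theta$ times its initial value within*
$$43\sqrt n\,\big\lceil800\kappa\log(400\kappa/\theta^2)\big\rceil$$
*iterations.*

*Proof.* (a) We have $x_{k+1}-x_k=\tau_kd_k+u_k$, where $u_k$ is supported in $S_k$ and has coordinate sum zero. By (16a), $|u_k|\le\sqrt2\,c(\tau_k)\le\tau_k|d_k|/2$. Thus $|x_{k+1}-x_k|\le\frac32\tau_k|d_k|$. Using (C), $\tau_k\le T$ and $|d_k|>G/2$, we obtain

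$$f(x_k)-f(x_{k+1})\ge\tfrac12\tau_k|d_k|^2-\tfrac98\Lambda\tau_k^2|d_k|^2\ge\tau_kG^2/10.\tag{17}$$

Let $P_k$ be the orthogonal projection on the vectors supported in $S_k$ with sum zero. These subspaces decrease with $k$, and $d_k=-P_kg_k$. With $\gamma_k=|g_{k+1}-g_k|$ we therefore have

$$|d_{k+1}|\le|P_{k+1}d_k|+\gamma_k,\qquad|P_{k+1}d_k|^2\le|d_k|^2-\sum_{i\in C_k}(d_k^i)^2.\tag{18}$$

In particular $|d_{k+1}|\le(1+\frac32\Lambda\tau_k)|d_k|$. It follows that throughout the stage

$$|d_k|\le1.04\,G,\qquad\sum_k\gamma_k\le\Lambda\sum_k|x_{k+1}-x_k|\le0.04\,G.\tag{19}$$

By (18) and (19), $|d_{k+1}|^2-|P_{k+1}d_k|^2\le2.08\,G\gamma_k$. Summing the second inequality of (18) now gives $\sum_k\sum_{i\in C_k}(d_k^i)^2\le1.09\,G^2$. Put $v_k=\sum_{i\in C_k}|d_k^i|$. The sets $C_k$ are disjoint, so the Cauchy–Schwarz inequality yields

$$\sum_kv_k\le1.1\sqrt n\,G.\tag{20}$$

We now count the iterations. At most one has $\tau_k=T-t_k$. In every other iteration, either (16a) or (16b) fails for all $\tau>\tau_k$.

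If (16a) fails, the right derivative of $c$ at $\tau_k$ exceeds $|d_k|/4$. This derivative is at most $v_k$, so $v_k>G/8$. By (20) there are at most $9\sqrt n$ such iterations.

If (16b) fails, then $x_{k+1}^j=0$, and $j\in C_k$ if $d_k^j<0$. Writing $M_k=\max_ix_k^i$, we have

$$M_k=c(\tau_k)-\tau_kd_k^j\le\tau_kv_k.\tag{21}$$

To use (21) we bound the time between two iterates. For $l<k$ the vector $x_k-x_l$ lies in the range of $P_l$. Hence, by (17), (C) and (19),
$$(t_k-t_l)G^2/10\le f(x_l)-f(x_k)\le|d_l|\,|x_k-x_l|+\tfrac\Lambda2|x_k-x_l|^2\le1.1\,G|x_k-x_l|.$$
On the simplex, $|x_k-x_l|^2\le|x_k|^2+|x_l|^2\le M_k+M_l$. Consequently

$$t_k-t_l\le11\sqrt{M_k+M_l}\,/\,G.\tag{22}$$

Fix an integer $r$ with $0\le r\le\log_2n$, and let $M=2^r/n$. Suppose that $q\ge1$ iterations satisfy (21) with $M\le M_k<2M$. By (22), the numbers $\tau_k$ of all but the last of them sum to at most $22\sqrt M/G$. Summing the square roots of (21) over these $q-1$ iterations and using (20), we get
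$$(q-1)\sqrt M\le\Big(\sum\tau_k\Big)^{1/2}\Big(\sum v_k\Big)^{1/2}\le4.92\,(Mn)^{1/4}.$$
Thus $q\le1+4.92\cdot2^{-r/4}\sqrt n$. Since $1/n\le M_k\le1$, summation over $r$ accounts for all such iterations and gives at most $1+\log_2n+31\sqrt n$. The stage therefore has at most $40\sqrt n+\log_2n+2\le43\sqrt n$ iterations.

Let the stage end at $x_N$. We estimate $G(x_N)$ by substituting $\bar\lambda=\min_{l\le N}\lambda_l$ in (3). Let $s$ be the number of elements of $S_N$. Every index in $C_k$ has $g_k^i>\lambda_k$, so removing $C_k$ cannot raise the average of $g_k$. Hence $\lambda_{k+1}\le\lambda_k+\gamma_k/\sqrt s$, and
$$0\le\sqrt s\,(\lambda_N-\bar\lambda)\le\sum_k\gamma_k.$$
The terms of (3) with $i\in S_N$ thus have norm at most $|d_N|+\sum_k\gamma_k$.

If $i\notin S_N$, then $x_N^i=0$ and $g_l^i\ge\lambda_l\ge\bar\lambda$ for some $l$. Therefore $[\bar\lambda-g_N^i]^+\le\sum_k|g_{k+1}^i-g_k^i|$. By the triangle inequality these terms have norm at most $\sum_k\gamma_k$. In view of (19),
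$$G(x_N)\le|d_N|+0.08\,G.$$

If $|d_N|\le G/2$, then $G(x_N)\le0.58\,G$ and $f$ has not increased. Otherwise $t_N=T$, so $G(x_N)\le1.12\,G$ and, by (17), $f$ has decreased by at least $G^2/(400\Lambda)$. In both cases $\Psi$ has decreased by at least $G^2/(800\Lambda)$.

(b) By (4), $G(x)^2/(400\Lambda)\le\Psi(x)\le G(x)^2/\mu$. By (a), each stage multiplies $\Psi$ by at most $1-1/(800\kappa)$. After $q$ stages, $G^2$ is therefore at most $400\kappa\,e^{-q/(800\kappa)}$ times its initial value. Q.E.D.

Propositions 2 and 4 together determine the dependence on dimension. Fix $\kappa\ge1$ and a sufficiently small $\theta>0$. *Among methods of the form* (5) *satisfying* (A), *the best worst-case number of iterations needed to reduce $G$ by the factor $\theta$, over problems of condition number at most $\kappa$, is of exact order $\sqrt n$.*

Superlinear convergence can be retained. After each stage, compute (5) with $H=\nabla^2f(x)$, $I=\{i\mid x^i=0\}$, a largest coordinate as pivot, and $\alpha=1$. Accept the result if it is feasible and does not increase $\Psi$. This test does not require $f(x^*)$. Alternating gradient and Newton phases is a familiar device [7], [11], and the identification argument below follows Calamai and Moré [3].

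**PROPOSITION 5.** *Let* (C) *hold, and let $f$ be twice continuously differentiable with $\nabla^2f\ge\mu E$ on $X$ for some $\mu>0$. The modified algorithm satisfies the bound of Proposition* 4(b) *with 44 in place of 43. If strict complementarity holds at $x^*$, then either the algorithm terminates at $x^*$, or its stages eventually have one iteration each and their starting points converge superlinearly to $x^*$.*

*Proof.* The extra iteration does not increase $\Psi$, which gives the first assertion. Suppose the algorithm does not terminate. Along the starting and final points of the stages we have $x\to x^*$ and $G(x)\to0$. Considering an index with $x^{*i}>0$, we see that the minimizer in (3) tends to the optimal multiplier $\lambda^*$.

If $x^{*i}=0$, strict complementarity gives $\partial f(x^*)/\partial x^i>\lambda^*$. Then $x^i>0$ would keep $G(x)$ bounded away from zero. These points therefore eventually have the same support as $x^*$.

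On that face, $\Psi(x)$ lies between two positive multiples of $|x-x^*|^2$. Near $x^*$ the Newton step stays in the relative interior of the face and has error $o(|x-x^*|)$. It is thus accepted, and the ratio of the values of $\Psi$ at successive starting points tends to zero. Finally, for a stage started on the face near $x^*$, the set $S_0$ is the support of $x^*$ and no positive coordinate reaches zero. Hence $\tau_0=T$. Q.E.D.

We do not claim that the dependence on $\kappa$ or $\theta$ in Proposition 4 is optimal. We also leave open whether the order $\sqrt n$ can be attained on all well-conditioned problems with $H_k=\nabla^2f(x_k)$ at every iteration. For the objective (2) it can, since with $\Lambda=1$ every iteration of a stage uses the exact Hessian.

## REFERENCES

[1] D. P. BERTSEKAS, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

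[2] D. P. BERTSEKAS AND E. M. GAFNI, *Projected Newton methods and optimization of multicommodity flows*, IEEE Trans. Automat. Control, 28 (1983), pp. 1090–1096.

[3] P. H. CALAMAI AND J. J. MORÉ, *Projected gradient methods for linearly constrained problems*, Math. Programming, 39 (1987), pp. 93–116.

[4] L. CONDAT, *Fast projection onto the simplex and the $\ell_1$ ball*, Math. Programming, 158 (2016), pp. 575–585.

[5] M. W. FERRY, P. E. GILL, E. WONG AND M. ZHANG, *Projected-search methods for bound-constrained optimization*, arXiv:2110.08359, 2021.

[6] E. M. GAFNI AND D. P. BERTSEKAS, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[7] W. W. HAGER AND D. A. TARZANAGH, *A Newton-type active set method for nonlinear optimization with polyhedral constraints*, arXiv:2011.01201, 2020.

[8] M. JAGGI, *Convex optimization without projection steps*, arXiv:1108.1170, 2011.

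[9] G. P. MCCORMICK, *Anti-zig-zagging by bending*, Management Science, 15 (1969), pp. 315–319.

[10] C. MICHELOT, *A finite algorithm for finding the projection of a point onto the canonical simplex of $R^n$*, J. Optim. Theory Appl., 50 (1986), pp. 195–200.

[11] J. J. MORÉ AND G. TORALDO, *On the solution of large quadratic programming problems with bound constraints*, SIAM J. Optim., 1 (1991), pp. 93–113.

[12] J. B. ROSEN, *The gradient projection method for nonlinear programming, Part I: Linear constraints*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 181–217.

[13] O. SMEE AND F. ROOSTA, *Inexact Newton-type methods for optimisation with nonnegativity constraints*, arXiv:2405.12401, 2024.

[14] H. WU AND Y. XIE, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.

[15] Y. XIE AND S. J. WRIGHT, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989, 2021.
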